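\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{\bf The critical memory rate $k^{-2}$ for general integer-valued time series with sequentially exogenous covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}:
We consider time series of counts whose conditional mean is a contraction in the past counts and a Lipschitz function of the past covariates. The innovations of the count and of the covariate may be dependent at the same date. For exponential families, such a model is known to have a unique stationary solution, which is $\tau$-weakly dependent. We determine how far this extends to smooth families with a fixed support. It holds for all contracting models if and only if the family is stochastically ordered by its mean. For a family that is Lipschitz in the Wasserstein distance, it also holds when the coefficient of the count at lag $k$ is $o(k^{-2})$. This rate is optimal for every family that is not ordered. At the rate $O(k^{-2})$, a bounded i.i.d.\ covariate can produce two weakly dependent solutions with different means. At any slower rate, an integrable i.i.d.\ covariate can force a period two in every stationary solution, so that none is weakly dependent. In both examples, a component of the covariate is a function of the count innovation of the same date.

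\section{Introduction}
Asymptotic inference for observation-driven models of counts usually starts from a stationary and ergodic solution of the model. The standard way to obtain one is to assume that the conditional mean is a contraction in the past observations. See Doukhan {\it et al.} (2012) for the Poisson distribution, Davis and Liu (2016) for one-parameter exponential families, and Agosto {\it et al.} (2016) for Poisson models with covariates.

\medskip

Diop and Kengne (2020) studied the minimum density power divergence estimator in a class of models that combines covariates, infinite memory and conditional distributions outside the exponential family. Their asymptotic normality theorem applies when the Lipschitz coefficients are $O(k^{-\gamma})$ with $\gamma>3/2$. In this generality, the stationary solution is an assumption. Their Proposition 3.1 constructs a $\tau$-weakly dependent solution for exponential families only. Its proof allows the innovations of the count and of the covariate to be dependent at the same date, a form of what is called sequential exogeneity.

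\medskip

Two lines of work bear on a possible extension. The first relies on contraction. Aknouche and Francq (2021) replaced the exponential family by any family that is stochastically ordered by its mean. Debaly and Truquet (2021) and Truquet (2021) handle sequentially exogenous covariates when the random recursion itself is contracting. Without the order, this does not follow from contraction of the mean.

The second concerns positive chains of infinite order on a finite alphabet, without covariates. There, square summable variations imply uniqueness (Johansson and \"Oberg (2003)) and absolute regularity (Gallesco {\it et al.} (2014)); this covers all $\gamma>3/2$. Berger {\it et al.} (2023) extended uniqueness to variations below a constant multiple of $n^{-1/2}$, and gave a chain whose only stationary law is not mixing. Examples of non-uniqueness include those of Berger {\it et al.} (2003) and Hulse (2006). None of these counterexamples has square summable variations.

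\medskip

One could thus expect the condition $\gamma>3/2$ to guarantee a unique weakly dependent solution as well. We show that, with covariates, the critical exponent is $2$. Let $\alpha_{k,Y}$ be the Lipschitz coefficient of the count at lag $k$, and take any smooth family with a fixed support that is not stochastically ordered.
\begin{enumerate}
\item[(i)] If the family is Lipschitz in the Wasserstein distance and $\limsup k^2\alpha_{k,Y}$ is below an explicit constant, the stationary solution is unique and $\tau$-weakly dependent.
\item[(ii)] There is a contracting model with a bounded i.i.d.\ covariate and all coefficients $O(k^{-2})$ that has two $\tau$-weakly dependent solutions.
\item[(iii)] For every $\omega_k\to\infty$, there is a contracting model with an integrable i.i.d.\ covariate and $\alpha_{k,Y}=O(\omega_k/k^2)$ that has stationary solutions, none of them $\tau$-weakly dependent.
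\end{enumerate}
The order condition of Aknouche and Francq is therefore necessary in this setting. The main contributions are (ii) and (iii). Both use the dependence between the two innovations, and they make no claim about covariates that are independent of the count innovations.

\medskip

Section 2 presents the model and the results. Section 3 applies them to two families of distributions. The proofs are gathered in Section 4.

\section{Model specification and main results}
\subsection{Model formulation}
Let $\N_0=\N\cup\{0\}$ and let $I\subset(0,\infty)$ be an interval. For $\lambda\in I$, let $g(\cdot|\lambda)$ be a distribution on $\N_0$ with mean $\lambda$ and distribution function $G_\lambda$. Set $G_\lambda^{-1}(u)=\min\{y:G_\lambda(y)\ge u\}$. We study the recursion
\begin{equation}\label{model}
Y_t=G^{-1}_{\lambda_t}(U_t),\qquad \lambda_t=f(Y_{t-1},Y_{t-2},\ldots;X_{t-1},X_{t-2},\ldots).
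\end{equation}
The statistical parameter is fixed and omitted. The following assumptions hold throughout.
\begin{enumerate}
\item[(\textbf{G}):] The support of $g(\cdot|\lambda)$ is $\N_0$ or $\{0,\ldots,y_{\max}\}$ and does not depend on $\lambda$. Each map $\lambda\mapsto g(y|\lambda)$ is continuously differentiable.
\item[(\textbf{X}):] The vectors $\xi_t=(U_t,\varepsilon_t)$ are i.i.d., $U_t$ is uniform on $(0,1)$, and $\varepsilon_t$ takes values in a Polish space. The covariate $X_t\in\R^{d_x}$ is a fixed measurable function of $(\varepsilon_t,\varepsilon_{t-1},\ldots)$, and $\E\|X_0\|<\infty$.
\item[(\textbf{A}):] The function $f:\N_0^\N\times(\R^{d_x})^\N\to I$ is measurable and
\[
|f(y;x)-f(y';x')|\le\sum_{k\ge1}\alpha_{k,Y}|y_k-y_k'|+\sum_{k\ge1}\alpha_{k,X}\|x_k-x_k'\|,
\]
where $a_Y:=\sum_k\alpha_{k,Y}<1$ and $a_X:=\sum_k\alpha_{k,X}<\infty$.
\end{enumerate}
Here $\|\cdot\|$ is the maximum norm. Recursion (\ref{model}) is the one solved in the proof of Proposition 3.1 of Diop and Kengne (2020). Assumption (\textbf{A}) is their \textbf{A}$_0(\Theta)$ at a fixed parameter. Their autoregressive covariates satisfy (\textbf{X}), by Doukhan and Wintenberger (2008), and include all integrable i.i.d.\ sequences. The joint law of $(U_t,\varepsilon_t)$ is arbitrary and is regarded as part of the model.

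\medskip

A {\it stationary solution} is a stationary process $(Y_t,\xi_t)_{t\in\Z}$ satisfying (\ref{model}), with $\E Y_0<\infty$, such that $\xi_t$ is independent of $\G_{t-1}=\sigma\{(Y_s,\xi_s),\,s<t\}$. Given the past, $Y_t$ then has distribution $g(\cdot|\lambda_t)$. Uniqueness refers to the law of this process. The solution is {\it causal} if $Y_t$ is a measurable function of $(\xi_t,\xi_{t-1},\ldots)$.

Put $Z_t=(Y_t,\lambda_t,X_t)$. Following Dedecker and Prieur (2004), the solution is {\it $\tau$-weakly dependent} if
\[
\tau(r):=\sup_{l\ge1}\ \sup_{r\le t_1<\cdots<t_l}\frac1l\,\E\sup_h\big|\E[h(Z_{t_1},\ldots,Z_{t_l})\,|\,Z_s,\,s\le0]-\E h(Z_{t_1},\ldots,Z_{t_l})\big|\longrightarrow0,
\]
where $h$ ranges over the functions that are $1$-Lipschitz for the sum of the norms of their arguments.

\medskip

The family is {\it ordered} if $\lambda\mapsto G_\lambda(y)$ is non-increasing for every $y$. Note that
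\begin{equation}\label{W1}
\E|G_\lambda^{-1}(U_0)-G_{\lambda'}^{-1}(U_0)|=\sum_{y\ge0}|G_\lambda(y)-G_{\lambda'}(y)|,\qquad \sum_{y\ge0}\big(G_\lambda(y)-G_{\lambda'}(y)\big)=\lambda'-\lambda .
\end{equation}
Hence the family is ordered exactly when the next condition holds with $K=1$.
\begin{enumerate}
\item[(\textbf{W}):] There is $K<\infty$ such that $\sum_y|G_\lambda(y)-G_{\lambda'}(y)|\le K|\lambda-\lambda'|$ for all $\lambda,\lambda'\in I$.
\end{enumerate}

\subsection{Existence and uniqueness}
Set $\bar\lambda=(f(0;0)+a_X\E\|X_0\|)/(1-a_Y)$.

\begin{prop}\label{prop1}
The model (\ref{model}) has a stationary solution. Every causal stationary solution is ergodic and $\tau$-weakly dependent.
\end{prop}

\begin{thm}\label{th1}
Assume that (a) the family is ordered, or (b) condition (\textbf{W}) holds and
\begin{equation}\label{decay}
2K\bar\lambda\,\limsup_{k\to\infty}k^2\alpha_{k,Y}<1 .
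\end{equation}
Then the stationary solution is unique and causal.
\end{thm}
Case (a) is the known contraction argument, included for completeness. Under (\textbf{W}), that argument would require $Ka_Y<1$. Case (b) does not, and it applies whenever $\alpha_{k,Y}=o(k^{-2})$.

\subsection{Optimality of the conditions}
The next theorem shows that (\ref{decay}) cannot be relaxed to $\limsup k^2\alpha_{k,Y}<\infty$.

\begin{thm}\label{th2}
Assume that the family is not ordered. There exist a real covariate $X_t$, which is a finitely valued function of $U_t$, and a bounded function $f$ satisfying (\textbf{A}) with
\[
\alpha_{k,Y}=\alpha_{k,X}=O(k^{-2}),
\]
such that (\ref{model}) has two causal stationary solutions with different values of $\E Y_0$.
\end{thm}

At any slower rate, weakly dependent solutions may fail to exist.

\begin{thm}\label{th3}
Assume that the family is not ordered, and let $(\omega_k)$ be a positive sequence tending to infinity. There exist a law of $\xi_t$, an integrable covariate $X_t\in\R^2$ which is a function of $\varepsilon_t$, a bounded function $f$ satisfying (\textbf{A}) with
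\[
\alpha_{k,Y}=O(\omega_k/k^{2}),
\]
and a constant $c>0$, such that every stationary solution of (\ref{model}) satisfies
\begin{equation}\label{period}
\liminf_{n\to\infty}\Big|\frac1n\sum_{t=1}^n(-1)^tY_t\Big|\ge c\quad\text{a.s.}
\end{equation}
Consequently, no stationary solution is $\tau$-weakly dependent, strongly mixing or causal.
\end{thm}
In Theorem \ref{th3}, we claim only a first moment for the covariate and only summability for $(\alpha_{k,X})$. These are the requirements of Proposition 3.1 of Diop and Kengne (2020). We do not know whether (\ref{period}) can occur with $\alpha_{k,Y}=O(k^{-2})$. The three theorems give the following characterization.

\begin{cor}\label{cor1}
For a family satisfying (\textbf{G}), the following are equivalent:
\begin{enumerate}
\item[(i)] the family is ordered;
\item[(ii)] every model satisfying (\textbf{X}) and (\textbf{A}) has a unique stationary solution;
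\item[(iii)] every model satisfying (\textbf{X}) and (\textbf{A}) has a $\tau$-weakly dependent stationary solution.
\end{enumerate}
\end{cor}

\section{Examples}
\subsection{Negative binomial models with a power variance}
Let $I=[\underline c,\infty)$ with $\underline c>0$. Let $g(\cdot|\lambda)$ be the negative binomial distribution with mean $\lambda$ and variance $\lambda+\nu\lambda^P$, where $\nu>0$ and $P\in\R$. It is a Poisson mixture whose gamma mixing law has shape $\lambda^{2-P}/\nu$ and scale $s_\lambda=\nu\lambda^{P-1}$. Assumption (\textbf{G}) holds.
\begin{itemize}
\item If $1\le P\le2$, the shape and the scale are non-decreasing in $\lambda$, so the family is ordered.
\item If $P>2$, then $g(0|\lambda)\to1$ as $\lambda\to\infty$, so the family is not ordered.
\item If $P<1$, then $\lim_y g(y|\lambda)^{1/y}=s_\lambda/(1+s_\lambda)$ is strictly decreasing in $\lambda$. A larger mean gives a lighter tail, so the family is not ordered on any non-degenerate interval.
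\end{itemize}
By Corollary \ref{cor1}, contraction of the mean suffices if and only if $1\le P\le 2$. On a compact interval of means, $|\partial_\lambda g(y|\lambda)|\le C(1+y)g(y|\lambda)$, which gives (\textbf{W}). For $P<1$, all three theorems apply on such an interval.

\subsection{A model with three values}
For $|h|\le1/10$, let $g(\cdot|1+h)$ give the masses $\frac13+h$, $\frac13-3h$ and $\frac13+2h$ to the points $0$, $1$ and $2$. This family is not ordered, and it satisfies (\textbf{W}) with $K=3$. Without covariates, $\alpha_{k,Y}=O(k^{-\gamma})$ gives variations $O(n^{1-\gamma})$. The stationary law of $(Y_t)$ is then unique for $\gamma>3/2$, by Johansson and \"Oberg (2003).

Now let $X_t=1$ if $\frac13<U_t\le\frac23$, and $X_t=-1$ otherwise. Consider, for $|\theta|\le1/20$,
\[
\lambda_t=1+\theta+\frac1{20}\Big[1-\exp\Big(-\sum_{k\ge1}c_k\ind\{Y_{t-k}=2,\ X_{t-k}=1\}\Big)\Big],
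\]
where $c_k=O(k^{-2})$ is given by Lemma \ref{lem3} below with $\rho=1/10$ and $L=2$. At $\theta^*=0$ this is the model constructed for Theorem \ref{th2}. One solution has $\lambda_t\equiv1$. The other has $\lambda_t\ge1$ and $\E\lambda_t>1$.

For the tuning parameter $\alpha=0$, the asymptotic variance in Theorem 2.2 of Diop and Kengne (2020) is $\Sigma_0=1/\E F(\lambda_t)$, where
\[
F(1+h)=\frac1{1/3+h}+\frac9{1/3-3h}+\frac4{1/3+2h}.
\]
This function is strictly increasing for $h\ge0$. Thus $\Sigma_0$ takes two different values for the same parameter and the same innovation law, although $\gamma=2$.

\section{Proofs of the main results}
We use repeatedly that, for a two-sided stationary process, the invariant $\sigma$-field is contained up to null sets in the past at any date.

\subsection{Proof of Proposition \ref{prop1}}
Set $Y_t=0$ for $t\le0$ and apply (\ref{model}) for $t\ge1$. By (\textbf{A}) and induction, $\E Y_t\le\bar\lambda$. Let $Q_n$ be the average over $1\le u\le n$ of the laws of $(Y_{t+u},X_{t+u},\xi_{t+u})_{t\in\Z}$. These laws are tight, and any limit point $Q$ is stationary. Under $Q$, the process $(X_t,\xi_t)$ has the prescribed law, $\E Y_0\le\bar\lambda$, and $\xi_0$ is independent of $\G_{-1}$.

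Let $\lambda_0^{(m)}$ be obtained from $\lambda_0$ by setting to zero the arguments at lags larger than $m$. It is a continuous function of the trajectory. Moreover, $\E|\lambda_0-\lambda_0^{(m)}|\to0$ uniformly over $Q$ and the $Q_n$. Hence $(Y_0,U_0,\lambda_0)$ converges in law along the subsequence. The closed condition $G_{\lambda_0}(Y_0-1)\le U_0\le G_{\lambda_0}(Y_0)$ therefore holds $Q$-a.s. Since $U_0$ is independent of $\lambda_0$, ties have probability zero, and (\ref{model}) follows.

A causal solution is a function of an i.i.d.\ sequence, so it is ergodic. Define $Z_t^*$ by replacing $(\xi_s)_{s\le0}$ with an independent copy. Then
\[
\tau(r)\le\sup_{t\ge r}\E\|Z_t-Z_t^*\|\le2\sup_{t\ge r}\E\big\|Z_0-\E(Z_0|\xi_0,\ldots,\xi_{1-t})\big\|,
\]
which tends to zero by martingale convergence. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th1}}
We follow the argument of Yamada and Watanabe (1971). Realize two stationary solutions $Y$ and $Y'$, possibly with the same law, as conditionally independent given $\xi=(\xi_t)$. The joint process is stationary; let $\G_t$ now denote its past. The conditional laws of $(Y_s)_{s\le t}$ and $(Y'_s)_{s\le t}$ given $\xi$ depend only on $(\xi_s)_{s\le t}$. Hence $(\xi_s)_{s>t}$ is independent of $\G_t$. It suffices to prove that $Y_0=Y_0'$ a.s. The two conditional laws are then the same Dirac mass, which gives uniqueness and causality.

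\medskip
(a) By (\ref{W1}), $\E|Y_0-Y_0'|=\E|\lambda_0-\lambda_0'|\le a_Y\E|Y_0-Y_0'|$, so $Y_0=Y_0'$.

\medskip
(b) In the spirit of Berbee (1987), we show that runs of agreement have infinite mean length. Let $\mathcal I$ be the invariant $\sigma$-field. Since $(X_t)$ is ergodic,
\[
\E(Y_0|\mathcal I)=\E(\lambda_0|\mathcal I)\le f(0;0)+a_Y\E(Y_0|\mathcal I)+a_X\E\|X_0\|.
\]
Thus $\E(Y_0|\mathcal I)\le\bar\lambda$, and likewise for $Y'$. By the ergodic theorem, the Ces\`aro limit of $(|Y_{-i}-Y'_{-i}|)_{i\ge0}$ is at most $2\bar\lambda$. Put $\delta_t=\sum_{i\ge0}\alpha_{t+i,Y}|Y_{-i}-Y'_{-i}|$. Summation by parts gives
\[
\limsup_{t\to\infty}t\delta_t\le2\bar\lambda\limsup_{k\to\infty}k^2\alpha_{k,Y}.
\]
By (\ref{decay}), there is a finite $\G_0$-measurable $t_0\ge1$ such that $K\delta_t\le1/t$ for $t>t_0$.

Let $A_n=\{Y_t=Y_t',\ 1\le t\le n\}$. On $A_{t-1}$ we have $|\lambda_t-\lambda_t'|\le\delta_t$, so
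\[
\Pb(Y_t=Y_t'|\G_{t-1})\ge\max\big\{1-K\delta_t,\ \min(g(0|\lambda_t),g(0|\lambda_t'))\big\}>0 .
\]
It follows that $\Pb(A_n|\G_0)\ge\Pb(A_{t_0}|\G_0)\,t_0/n$ for $n\ge t_0$, and that $\sum_n\Pb(A_n|\G_0)=\infty$ a.s.

On the other hand, by stationarity, $\Pb(Y_0\ne Y_0',A_n)$ is the probability that the last disagreement up to time $0$ occurs at time $-n$. These probabilities sum to at most one. Therefore $\Pb(Y_0\ne Y_0')=0$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th2}}
The covariate will record the count that a reference mean $\lambda_*$ would have produced. When the family is not ordered, a small increase $h$ of the mean makes the actual count exceed this record with a probability larger than $h$. We use this gain to embed a supercritical percolation in the model. Define
\[
d(y,x)=\min\{1,(y-x)^+,(x+1)^+\},
\]
which is $1$-Lipschitz in each variable.

\begin{lem}\label{lem1}
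Assume that the family is not ordered. There exist $\rho\in(0,1)$, constants $1<L\le L'$, a function $\varphi:[0,\rho]\to I$ with $1/L'\le\varphi'\le1/L$, and functions $X_t'$ and $V_t\ge0$ of $U_t$, with $X_t'$ finitely valued, such that for all $\pi\in[0,\rho]$,
\[
d\big(G^{-1}_{\varphi(\pi)}(U_t),X_t'\big)=\ind\{V_t<\pi\},\qquad\Pb(V_t<\pi)=\Pb(V_t\le\pi)=\pi .
\]
\end{lem}
{\bf Proof of Lemma \ref{lem1}}\\
For some $\lambda<\lambda'$, the second series in (\ref{W1}) has a negative term. Its sum over some finite set $\mathcal Y$ therefore exceeds $\lambda'-\lambda$. By the mean value theorem, $-\sum_{y\in\mathcal Y}\partial_\lambda G_{\lambda_*}(y)>1$ for some $\lambda_*\in(\lambda,\lambda')$. Remove from $\mathcal Y$ the points where this derivative is non-negative. The remaining points belong to the support. Set
\[
B(h)=\bigcup_{y\in\mathcal Y}\big(G_{\lambda_*+h}(y),G_{\lambda_*}(y)\big],\qquad p(h)=\sum_{y\in\mathcal Y}\big(G_{\lambda_*}(y)-G_{\lambda_*+h}(y)\big).
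\]
Choose $\delta>0$ so small that, on $[0,\delta]$, we have $1<L\le p'\le L'$ and each $G_{\lambda_*+h}(y)$, $y\in\mathcal Y$, is strictly decreasing and larger than $G_{\lambda_*}(y-1)$. Then $B(h)$ increases with $h$ and has measure $p(h)$. Put $\rho=p(\delta)$ and $\varphi=\lambda_*+p^{-1}$.

Let $X_t'=G^{-1}_{\lambda_*}(U_t)$ if this value belongs to $\mathcal Y$, and $X_t'=-1$ otherwise. Then $d(G^{-1}_{\lambda_*+h}(U_t),X_t')=\ind\{U_t\in B(h)\}$. It remains to take $V_t=p(\inf\{h:U_t\in B(h)\})$ if $U_t\in B(\delta)$, and $V_t=1$ otherwise. \hfill$\blacksquare$

\medskip

Consider oriented percolation on $\Z$ with parameters $\rho$ and $(c_k)$. Each site is open with probability $\rho$, and each edge $(s,t)$ with $s<t$ is open with probability $1-e^{-c_{t-s}}$, all independently. An {\it open path} is an increasing sequence of open sites in which consecutive sites are joined by open edges.

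The link with the model is as follows. Let $w\ge0$. On a set of sites bounded below, with prescribed values in $\{0,1\}$ elsewhere, define recursively
\begin{equation}\label{rec}
D_t=\ind\{V_t<\pi_t\},\qquad\pi_t=\rho\Big[1-\exp\Big(-w-\sum_{k\ge1}c_kD_{t-k}\Big)\Big].
\end{equation}
Call $t$ {\it active} if $D_t=1$. In the percolation, make each site a {\it seed} with probability $1-e^{-w}$. Declare $t$ active if it is open and either is a seed or receives an open edge from an active site. The two processes have the same conditional probabilities, hence the same law.

At the rate $k^{-2}$, unoriented percolation was established by Newman and Schulman (1986), and oriented bond percolation by Marchetti {\it et al.} (2010). We need closed sites and dense paths, so we give a proof. It follows the multiscale method of these papers.

\begin{lem}\label{lem2}
For each $\eta\in(0,1/2]$ there exist $\epsilon,\beta>0$ such that percolation with parameters $1-\epsilon$ and $(\beta/k^2)$ has the following properties.
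\begin{enumerate}
\item[(i)] With probability tending to one, $\{1,\ldots,n\}$ contains an open path with at least $(1-\eta)n$ vertices.
\item[(ii)] For large $n$, with probability at least $1-3\eta$, the site $n$ ends an open path in $\{1,\ldots,n\}$ with at least $\eta n$ vertices.
\end{enumerate}
\end{lem}
{\bf Proof of Lemma \ref{lem2}}\\
Say that a path $\Gamma$ in an interval $B$ is {\it $(\eta',r)$-dense} if $|\Lambda\setminus\Gamma|\le\eta'|\Lambda|+r$ for every interval $\Lambda\subset B$.

\medskip
{\it Gluing two paths.} Let $\beta\ge2^{12}$, and let $q\ge10^4$ and $r\ge1$ be integers. Suppose that two adjacent intervals of length at least $qr$ contain given $(1/2,r)$-dense open paths. Number the vertices of each path starting from the junction. For $r<u\le qr/4$, the $u$-th vertex is among the $2(u+r)\le4u$ sites nearest to the junction.

For $u,v$ in this range, the edge from the $u$-th vertex on the left to the $v$-th on the right has length in $(2r,4(u+v)]$. Each square $(2^ir,2^{i+1}r]^2$ contributes at least $1/16$ to $\sum(u+v)^{-2}$. So all these edges are closed with probability at most
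\[
\exp\Big(-\frac{\beta}{256}\lfloor\log_2(q/4)\rfloor\Big)\le q^{-16}.
\]
Otherwise the paths can be joined, and the only vertices discarded lie within $qr$ sites of the junction.

\medskip
{\it The scales.} Let $q_j=(j+j_*)^2$ and $\eta_j=\sum_{i<j}3/q_i$. Take the integer $j_*\ge100$ so large that $\eta_{j+1}+6/q_j\le\eta$ for all $j\ge0$. Define
\[
r_0=1,\qquad m_j=q_j^2r_j,\qquad r_{j+1}=8q_jm_j .
\]
Then $q_{j+1}\le2q_j$, and $m_{j+1}/m_j=8q_jq_{j+1}^2\le q_j^4$ is an integer. Call an interval of length $m_j$ {\it good} if it contains an $(\eta_j,r_j)$-dense open path. Let $p_j$ be the probability that it is not good. We claim that $p_j\le q_j^{-10}$. Since $p_0\le m_0(\epsilon+e^{-\beta})$, this holds for $j=0$ when $\epsilon$ is small and $\beta$ is large.

Cut an interval of length $m_{j+1}$ into blocks of length $m_j$, which are good independently. Glue adjacent good blocks, with $q=q_j$ and $r=r_j$. This uses edges between different blocks, of length less than $2m_j$. An interval $\Lambda$ meets at most $|\Lambda|/m_j+2$ blocks, and $r_j+2q_jr_j\le3m_j/q_j$. Thus, when the gluings succeed,
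\begin{equation}\label{run}
\text{each run of good blocks contains an $(\eta_{j+1},6m_j/q_j)$-dense open path.}
\end{equation}
If all blocks are good, the large interval is then good. If exactly one block is bad, attach it to the run on its left. This gives two intervals, each with an $(\eta_{j+1},2m_j)$-dense path, possibly empty. If one of them is shorter than $2q_jm_j$, keep only the path in the other. Otherwise glue them with $q=q_j$ and $r=2m_j$. The edges used are longer than $4m_j$, so they have not been examined before. In both cases the resulting path is $(\eta_{j+1},r_{j+1})$-dense. Hence
\[
p_{j+1}\le q_j^8p_j^2+q_j^4q_j^{-16}\le2q_j^{-12}\le q_{j+1}^{-10}.
\]

For $m_j\le n<m_{j+1}$, cover $\{1,\ldots,n\}$ by at most $q_j^4$ blocks. They are all good and glued, except with probability $2q_j^{-6}$. By (\ref{run}), the path then misses at most $\eta n$ of the first $n$ sites. This proves (i).

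On such a path, at least $(1-2\eta)n$ vertices $t$ end a subpath in $(t-n,t]$ with at least $\eta n$ vertices. Taking expectations and using translation invariance gives (ii). \hfill$\blacksquare$

\medskip

We shall apply Lemma \ref{lem2} twice, in the following way. Suppose that $(c_k)$ is non-increasing, and cut $\Z$ into blocks of $M$ sites. A {\it hub} is a site with $S$ chosen ancestors and $S$ chosen descendants along open paths inside its block; the hub itself may be counted in both sets. Choose one hub in each block that has one. Two such blocks are {\it linked} if an open edge joins a chosen descendant in the first to a chosen ancestor in the second.

Given the configurations inside the blocks, the links are independent. Blocks at distance $i$ are linked with probability at least $1-\exp(-S^2c_{2iM})$. Therefore the blocks and links dominate the percolation of Lemma \ref{lem2} provided that
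\begin{equation}\label{hub}
\text{blocks have hubs independently with probability at least $1-\epsilon$, and $S^2c_{2iM}\ge\beta/i^2$ for $i\ge1$.}
\end{equation}
A path of linked blocks gives an open path through all their hubs.

\begin{lem}\label{lem3}
For any $\rho\in(0,1)$ and $L>1$, there exist $\kappa>0$ and a non-increasing sequence $c_k=O(k^{-2})$ with $\rho\sum_kc_k<L$ such that, with probability tending to one, $\{1,\ldots,n\}$ contains an open path with at least $\kappa n$ vertices.
\end{lem}
{\bf Proof of Lemma \ref{lem3}}\\
Take $\epsilon$ and $\beta$ from Lemma \ref{lem2} with $\eta=1/2$. Fix $a\in(1,L)$ and $\rho'\in(\rho/a,\rho)$. For a large integer $N$, let $S=\lceil N^{2/3}\rceil$, $T=\lceil\log^2N\rceil$, $M=3T^2N$ and
\[
c_k=\frac{a}{\rho N}\ind\{k\le N\}+\frac{9\beta M^2}{S^2(M+k)^2}.
\]
Then $S^2c_{2iM}\ge\beta/i^2$, and $\rho\sum_kc_k\le a+9\beta M/S^2<L$ for large $N$. By (\ref{hub}), it suffices to show that a block has a hub with probability tending to one as $N\to\infty$. The lemma then holds with $\kappa=1/(4M)$.

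By Hoeffding's inequality, with probability tending to one, any $N$ consecutive sites of the block include at least $\rho'N$ open ones. Condition on such a configuration of sites. Cut the block into $T$ pieces of length $3TN$. In each piece, pick an open site at distance at least $TN$ from both ends.

Explore the descendants of this site for $T$ generations, using edges of length at most $N$. Until $S$ sites have been found, the exploration dominates a Galton--Watson process $(\mathcal Z_n)$ with binomial offspring law of parameters $\lceil\rho'N\rceil-S$ and $1-e^{-a/(\rho N)}$. Its mean $\mu$ tends to $a\rho'/\rho>1$, and its variance is at most $\mu$. Hence $\E\mathcal Z_T^2\le\mu^{2T}\mu/(\mu-1)$, and the Paley--Zygmund inequality gives
\[
\Pb(\mathcal Z_T\ge\mu^T/2)\ge\frac{\mu-1}{4\mu}.
\]
Since $\mu^T/2\ge S$ for large $N$, we find $S$ descendants with a probability bounded away from zero. The same holds, independently, for ancestors. The $T$ pieces give independent trials, and $T\to\infty$. \hfill$\blacksquare$

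\medskip

We can now prove Theorem \ref{th2}. With the objects of Lemmas \ref{lem1} and \ref{lem3}, take $X_t=\varepsilon_t=X_t'$ and
\[
f(y;x)=\varphi\Big(\rho\Big[1-\exp\Big(-\sum_{k\ge1}c_kd(y_k,x_k)\Big)\Big]\Big).
\]
Assumption (\textbf{A}) holds with $\alpha_{k,Y}=\alpha_{k,X}=\rho c_k/L$. If $(D_t)$ is a causal stationary solution of (\ref{rec}) on $\Z$ with $w=0$, then $Y_t=G^{-1}_{\varphi(\pi_t)}(U_t)$ is a causal stationary solution of (\ref{model}), by Lemma \ref{lem1}. The choice $D\equiv0$ gives a first solution, with mean $\varphi(0)$.

For the second, let $D^{(n)}_t=1$ for $t\le-n$ and apply (\ref{rec}) for $t>-n$. The recursion is monotone, so $D_t^{(n)}$ and $\pi_t^{(n)}$ decrease to limits $D_t$ and $\pi_t$. These limits are stationary and causal. They satisfy (\ref{rec}) because $\Pb(V_t=\pi_t)=0$.

Moreover, $\Pb(D_0^{(n)}=1)$ is at least the probability that $0$ ends an open path with more than $n$ vertices. By Lemma \ref{lem3}, with probability tending to one as $m\to\infty$, at least $\kappa m-n$ sites of $\{1,\ldots,m\}$ end such a path. Translation invariance gives $\Pb(D_0^{(n)}=1)\ge\kappa$. Hence $\E\pi_0=\E D_0\ge\kappa$, and the second solution has mean at least $\varphi(0)+\kappa/L'$. \hfill$\blacksquare$

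\subsection{Proof of Theorem \ref{th3}}
The even and the odd dates will carry separate copies of the percolation. A second covariate places random cells of all sizes. Each cell inherits its active parity from a much larger cell, and a random sign breaks ties. Passing one bit down a random hierarchy is an idea of Berger {\it et al.} (2003). Turning two phases into a period two is an idea of Berger {\it et al.} (2023). Here the percolation amplifies the bit, which makes it possible to transmit it with very small Lipschitz coefficients.

Keep the objects of Lemmas \ref{lem1} and \ref{lem3}, and put $\vartheta=\kappa/8$. After replacing $(\omega_k)$ by a smaller sequence, we may assume that $\omega_k$ is non-decreasing and $\omega_k/\sqrt k$ is non-increasing. Let $\tilde c_k=b\,\omega_k/k^2$ and $c_k'=c_k+\tilde c_k$, where $b>0$ is so small that
\begin{equation}\label{budget}
\rho\sum_k(c_k'+\tilde c_k)<L .
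\end{equation}
The sequences $(\tilde c_k)$ and $(c'_k)$ are non-increasing.

\medskip
\noindent{\bf Step 1: the model.}
Let $j_0\ge2$ be a large integer, depending only on $\vartheta/L'$. For $j\ge j_0$, even integers $\ell_j$ and constants $a_j>0$ will be chosen in Step 2. Put
\[
R_j=j4^{j+1}\ell_{j+1},\qquad w_j=a_j/\ell_{j+1}.
\]
Let $U_t$, $J_t$ and $\zeta_t$ be independent. Here $\zeta_t$ is a fair sign, $\Pb(J_t=j)=4^{-j}/\ell_j$ for $j\ge j_0$, and $J_t=0$ otherwise. Set $\varepsilon_t=(X_t',J_t,\zeta_t)$ and $X_t=(X_t',X_t'')$, where $X_t''=\zeta_t2^j\ell_j$ if $J_t=j\ge j_0$, and $X_t''=0$ otherwise. Then $\E|X_t''|\le1$.

A date $s$ with $J_s=j\ge j_0$ is a {\it $j$-marker}, and $(s,s+\ell_j]$ is its {\it cell}, of level $j$. Almost surely, finitely many cells meet any bounded set. Write $D_t=d(Y_t,X_t')$. For a $j$-marker $s$, define
\[
\Delta_s=\frac1{\vartheta\ell_j}\sum_{u=s+1}^{s+\ell_j}(-1)^{u-s}D_u .
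\]
If $t$ lies in no cell, set $\pi_t=0$. Otherwise, the {\it level} of $t$ is the largest level $j$ of a cell containing $t$, and we use the following terms.
\begin{itemize}
\item The {\it parent} of $t$ is the last $(j+1)$-marker $s'$ in $[t-R_j,t)$, if there is one.
\item The {\it input} at $t$ is $\gamma_t=\min\{1,[(-1)^{t-s'}(\Delta_{s'}+\zeta_{s'})]^+\}$, and $\gamma_t=0$ if there is no parent.
\item $\mathcal R_t$ is the set of dates $u\in[t-R_j,t)$ of level $j$ such that $[u,t)$ contains no $(j+1)$-marker.
\end{itemize}
The model is $\lambda_t=\varphi(\pi_t)$, where, for $t$ of level $j$,
\begin{equation}\label{pi}
\pi_t=\rho\Big[1-\exp\Big(-w_j\gamma_t-\sum_{k:\ t-2k\in\mathcal R_t}c_k'D_{t-2k}\Big)\Big].
\end{equation}

\medskip
\noindent{\bf Step 2: choice of the scales.}
For a $j$-marker $s$, let $\mathcal A_s$ be the union of the cells of the $j$-markers in $(s-\ell_{j+1},s]$. Identify each parity class with $\Z$. On its intersection with $\mathcal A_s$, run (\ref{rec}) with coefficients $(c_k')$, with $w=w_j$, and with value $0$ outside $\mathcal A_s$. Say that the {\it trial of $s$ succeeds} if, for each parity, this produces at least $2\vartheta\ell_j$ active sites in the cell of $s$. This event depends only on the innovations.

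\begin{lem}\label{lem4}
Fix $j$. If $\ell_j$ is large enough, there is $a_j$ such that, for all large $\ell_{j+1}$, the trial of $s$ fails with probability at most $2^{-j}$ given $J_s=j$.
\end{lem}
{\bf Proof of Lemma \ref{lem4}}\\
Fix a parity and use the percolation representation. Take $\epsilon$ and $\beta$ from Lemma \ref{lem2} with $\eta=2^{-j}/12$; we may assume that $e^{-\beta}\le\eta$. Cut time into blocks of $H\ell_j$ dates, one of which ends at $s$. Each block has $M=H\ell_j/2$ sites of the chosen parity.

Suppose that a block contains a $j$-marker and its cell, and that this cell contains an open path with at least $\kappa\ell_j/2$ vertices. The middle vertex is then a hub with $S=\lceil2\vartheta\ell_j\rceil$, its ancestors and descendants being chosen on this path. We use only hubs of this kind.

Choose $H$ with $\exp(-(H-1)4^{-j})\le\epsilon/2$. For large $\ell_j$, the first part of (\ref{hub}) follows from Lemma \ref{lem3}. So does the second part, for the coefficients $(c'_k)$, once $\omega_{\ell_j}$ is large, because
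\[
i^2S^2c'_{2iM}\ge4b\vartheta^2\omega_{\ell_j}/H^2 .
\]
Let $n=\lfloor\ell_{j+1}/(H\ell_j)\rfloor$, and consider four events.
\begin{itemize}
\item The block ending at $s$ ends a path of at least $\eta n$ linked blocks among the last $n$. For large $n$ this fails with probability at most $3\eta$.
\item The cell of $s$ contains a hub. For large $\ell_j$ this fails with probability at most $\eta$.
\item That hub is linked to the preceding block. This fails with probability at most $e^{-\beta}\le\eta$.
\item One of the hubs of the path is a seed. This fails with probability at most $\exp(-w_j\eta n)$, which is at most $\eta$ for $a_j=2H\ell_j\eta^{-1}\log(1/\eta)$.
\end{itemize}
When all four occur, the cell of $s$ has at least $S$ active sites. The failure probability for the two parities together is at most $12\eta$. \hfill$\blacksquare$

\medskip

Choose the $\ell_j$ and $a_j$ inductively so that Lemma \ref{lem4} applies at every level and
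\begin{equation}\label{scales}
\ell_{j+1}\ge j^2\ell_j,\qquad\frac{w_j}{\vartheta\ell_{j+1}}\le\tilde c_{R_j},\qquad e_j:=w_j+\sum_{k\ge\ell_{j+1}}c_k'\le\frac{\ell_{j+1}}{R_j}.
\end{equation}
Given $\ell_j$ and $a_j$, each condition holds for all large $\ell_{j+1}$. Indeed, $R_j/\ell_{j+1}$ is fixed and $k^2\tilde c_k\to\infty$.

\medskip
\noindent{\bf Step 3: verification of (A).}
For fixed markers and signs, (\ref{scales}) shows that $\pi_t$ is Lipschitz in $D_{t-k}\in[0,1]$ with coefficient $\rho(c'_{k/2}\ind\{k\text{ even}\}+\tilde c_k)$.

Now fix $D$ and a finite configuration of markers, and insert an $i$-marker at an empty lag $k$. If $k>2\ell_i$, the level of $t$ is unchanged. The new cell can change the level of at most $\ell_i$ dates, all at lags larger than $k/2$. The only other effect occurs when $t$ has level $i-1$ and $k\le R_{i-1}$. The new marker may then change the input and remove from $\mathcal R_t$ the dates at lags at least $k$. Hence, in all cases, $\pi_t$ changes by at most
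\[
v_{i,k}=\ind\{k\le2\ell_i\}+\ell_ic'_{\lceil k/4\rceil}+e_{i-1}\ind\{k\le R_{i-1}\},
\]
the last term being absent for $i=j_0$. Put $v_k=\sum_iv_{i,k}/(2^i\ell_i)$. By (\ref{scales}), $\sum_kv_k<\infty$.

Two distinct possible values $x,x'$ of $X_t''$ satisfy $|x|+|x'|\le3|x-x'|$. Thus, on the countable set $\mathcal D$ of finitely supported sequences of such values, $\pi_t=\pi(D,z)$ is Lipschitz in $z$ with coefficients $3v_k$. Extend it to all real sequences $x$ by
\[
\pi(D,x)=\min\Big\{\rho,\ \inf_{z\in\mathcal D}\Big[\pi(D,z)+3\sum_kv_k|x_k-z_k|\Big]\Big\}.
\]
This extension is measurable and has the same Lipschitz coefficients. It agrees a.s.\ with (\ref{pi}), because $\sum_kv_k|X''_{t-k}|<\infty$ and (\ref{pi}) is unchanged when sufficiently remote markers are deleted.

Composing with $d$ and $\varphi$ defines $f$. By (\ref{budget}), assumption (\textbf{A}) holds, with $\alpha_{k,Y}=O(\omega_k/k^2)$ and $\alpha_{k,X}=\alpha_{k,Y}+3v_k/L$.

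\medskip
\noindent{\bf Step 4: the ancestors of a marker.}
In the rest of the proof, $C$ denotes an absolute constant. Call a $j$-marker $s$ {\it sound} if its trial succeeds and
\begin{equation}\label{sound}
\text{no cell of level $>j$ meets $[s-\ell_{j+1},s+\ell_j]$, and $[s-R_j/2,s)$ contains a $(j+1)$-marker.}
\end{equation}
Under (\ref{sound}), all dates of $\mathcal A_s$ have level $j$ and the same parent. We call it the parent of $s$. It is the last $(j+1)$-marker before $s$, and its cell ends before $s-\ell_{j+1}$. Given $J_s=j$, the marker is not sound with probability at most
\[
2^{-j}+4\sum_{i>j}4^{-i}+e^{-j/2}\le Ce^{-j/2}.
\]
Call a marker {\it perfect} if it is sound, its parent is sound, and so on indefinitely. This event depends only on the innovations. The ancestor of level $i>j$, when defined, lies in $[s-R_{i-1},s)$. Given $J_s=j$, the expected number of unsound $i$-markers in this interval is at most $Cie^{-i/2}$. Therefore
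\begin{equation}\label{perfect}
\Pb(s\text{ is not perfect}\,|\,J_s=j)\le Cje^{-j/2}.
\end{equation}

Almost surely, any two perfect markers have a common ancestor. Indeed, fix their dates. For large $i$, their ancestors of level $i$ lie in $[-2R_{i-1},2R_{i-1}]$. These ancestors have the same parent unless this interval contains an $(i+1)$-marker. That event has probability at most $Ci\ell_i/\ell_{i+1}$, which tends to zero.

\medskip
\noindent{\bf Step 5: all perfect markers select the same parity.}
Consider any stationary solution. By Lemma \ref{lem1}, $D_t=\ind\{V_t<\pi_t\}$. Call a marker $s$ {\it decisive} if $|\Delta_s+\zeta_s|\ge1$. The input it provides then equals $1$ on one parity, which we say it {\it selects}, and $0$ on the other.

Let $s$ be a sound $j$-marker with a decisive parent $s'$. All dates of level $j$ in $(s',s+\ell_j]$ have parent $s'$, and their sets $\mathcal R_t$ lie after $s'$. By induction on $t$, we have $\pi_t=D_t=0$ at those of them that are not of the selected parity.

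For $t\in\mathcal A_s$, the set $\mathcal R_t$ contains all earlier dates of $\mathcal A_s$. By monotonicity, $D$ dominates the trial of $s$ on the selected parity. So the cell of $s$ has at least $2\vartheta\ell_j$ active dates, all of this parity. Thus $|\Delta_s|\ge2$. The marker $s$ is therefore decisive and selects the same parity as $s'$.

It follows that, if the parent of a perfect marker is not decisive, then none of its further ancestors is. We show that this has probability zero. Let $\mathcal M=\sigma(J_t,\,t\in\Z)$. Dates in the cell of an $i$-marker $s$ have level at least $i$, so their inputs do not involve $\zeta_s$. Hence $\Delta_s$ is determined by $\G_{s-1}$, $(U_t,J_t)_{t\ge s}$ and $(\zeta_t)_{t>s}$. The sign $\zeta_s$ is independent of these. Since $\zeta_s\Delta_s\ge0$ makes $s$ decisive,
\[
\Pb(s\text{ is not decisive}\,|\,\G_{s-1}\vee\mathcal M)\le1/2 .
\]
Given $\mathcal M$, a chain of ancestors satisfying (\ref{sound}) is deterministic, and each cell in it ends before the next marker down the chain. So $n$ successive ancestors are all non-decisive with conditional probability at most $2^{-n}$, as required.

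Together with Step 4, this gives a random parity class $\mathcal C$ with the following property, a.s. In the cell of every perfect $j$-marker, at least $2\vartheta\ell_j$ dates of $\mathcal C$ are active, and $\pi_t=0$ for $t\notin\mathcal C$.

\medskip
\noindent{\bf Step 6: conclusion.}
Consider the perfect $j_0$-markers whose cell contains no other $j_0$-marker. Their cells are disjoint. By (\ref{perfect}), for large $j_0$, a $j_0$-marker is of this kind with probability at least $1/2$. On the other hand, for $t\notin\mathcal C$, we have $\pi_t=0$ unless $t$ lies in the cell of a marker that is not perfect. The ergodic theorem for the innovations gives, a.s.,
\[
\liminf_n\frac1n\sum_{1\le t\le n,\ t\in\mathcal C}D_t\ge\vartheta4^{-j_0},\qquad
\limsup_n\frac1n\sum_{1\le t\le n,\ t\notin\mathcal C}\pi_t\le Cj_0e^{-j_0/2}4^{-j_0}.
\]
The sequences $D_t-\pi_t$ and $Y_t-\lambda_t$ are stationary integrable martingale differences. Their averages along each parity therefore tend to zero a.s. Also $\pi_t/L'\le\lambda_t-\varphi(0)\le\pi_t$. Hence (\ref{period}) holds with
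\[
c=4^{-j_0}\big(\vartheta/L'-Cj_0e^{-j_0/2}\big),
\]
which is positive for large $j_0$.

Finally, suppose that a stationary solution is $\tau$-weakly dependent or strongly mixing. For each $m$, the autocovariances of $\min(Y_t,m)$ tend to zero, so $n^{-1}\sum_{t=1}^n(-1)^t\min(Y_t,m)\to0$ in $L^2$. Letting $m\to\infty$ gives $n^{-1}\sum_{t=1}^n(-1)^tY_t\to0$ in $L^1$, which contradicts (\ref{period}). By Proposition \ref{prop1}, no stationary solution is causal either. \hfill$\blacksquare$

\end{document}
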